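\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\oU}{\overline{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\begin{center}
{\Large\textbf{Normalization Constants of Partially Observed Nonlinear\\[2pt] Diffusions from a Fixed-Size Ensemble Kalman--Bucy Filter}}
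\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we ask whether the normalizing constant computed by an ensemble Kalman--Bucy filter (EnKBF) approximates the true marginal likelihood when the signal is nonlinear. We prove that it does for a class of dissipative diffusions, including the stochastic Lorenz 63 model with one observed coordinate and the stochastic Lorenz 96 model with two coordinates observed out of every three. Let $\sigma$ be the size of the observation noise. The deterministic-transport EnKBF, with one more particle than the state dimension, estimates the log-normalizing constant at time $T$ with mean squared error $\mathcal{O}(\sigma T+\sigma^2T^2)$, for $1\le T\le\exp(\cc\sigma^{-1/5})$. Neither the nonlinearity nor the signal noise is assumed small. The proof identifies the ensemble estimate as the exact likelihood of a conditionally Gaussian model, and compares that model with the true one by hypercontractivity. We also obtain an unbiased estimator of the nonlinear normalizing constant, and error bounds for Bayesian and maximum likelihood parameter estimation. The result fails for the vanilla and deterministic variants of the EnKBF.
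\\\\
\noindent\textbf{Keywords}: Nonlinear Filtering, Ensemble Kalman--Bucy Filter, Normalizing Constant, Parameter Estimation, Lorenz Models
\end{abstract}

\section{Introduction}
\label{sec:intro}

Filtering \cite{BC09} is the problem of inferring a hidden process from measurements that arrive over time. We consider a $d_x$-dimensional signal and a $d_y$-dimensional observation process,
\begin{align}
dX_t&=f(X_t)\,dt+Q^{1/2}dW_t, & X_0&\sim\mathcal{N}(\mathcal{M}_0,\mathcal{P}_0),\label{eq:sig}\\
dY_t&=CX_t\,dt+R^{1/2}dV_t, & Y_0&=0,\label{eq:obs}
\end{align}
where $W$ and $V$ are standard Brownian motions and $X_0,W,V$ are independent. The normalizing constant (NC) $\oZ_T(Y)$ of the filter is the marginal likelihood of the data, so it underlies both parameter estimation and model comparison. Crisan et al.\ \cite{CDJ22} proposed to estimate it from the sample mean of an ensemble Kalman--Bucy filter (EnKBF). Ruzayqat, Chada and Jasra \cite{RCJ22}, whose paper is our starting point, built a multilevel version from the filter of \cite{CJY22} and used it to learn the parameters of the stochastic Lorenz 63 and 96 models. Discrete-time analogues are common in statistics and the geosciences \cite{CBH17,KSW20}.

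The analysis in \cite{CDJ22,RCJ22} is for linear $f$, where the errors come from sampling and time discretization. For nonlinear $f$ there is a third error, because a Kalman update is no longer Bayes' rule. Adding particles or levels does not remove it. The experiments in \cite{RCJ22} recover the Lorenz parameters well, apart from a small persistent bias in one of them, but the theory does not connect the function being maximized to the likelihood of the model.

Existing accuracy results for ensemble Kalman methods are mainly of two kinds. The first shows that the ensemble tracks the signal; see \cite{DRS18} for the deterministic-transport EnKBF with full observations and small noise, and \cite{SW25,CSW26} for later developments. Tracking does not control the likelihood, which is sensitive to errors much smaller than the spread of the filter. The second kind compares the ensemble with the optimal filter, for large or infinite ensembles and for models which are linear \cite{HPS26}, nearly linear \cite{CMS24} or nearly Gaussian \cite{CHS24}. For the extended Kalman filter, asymptotic optimality under small noise goes back to Picard \cite{P91}. We are not aware of a bound between an ensemble likelihood and the true one for a partially observed model such as Lorenz 63.

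We prove such a bound at a fixed ensemble size, drawing on several known ideas. A Kalman-type filter based on sample points implicitly replaces $f$ by a linear regression \cite{LBD02}. Linear models with data-dependent coefficients have Gaussian filters \cite{LS01}. Lorenz 63 has this form if its first coordinate is observed without any noise \cite{CM18}, and ensemble methods have been tested on such exactly observed systems in \cite{JAR26}. Relative entropy was used to assess Gaussian approximations of unconditioned diffusions in \cite{SS17}, and of a single Kalman update in \cite{MG13}. In our setting the observations are noisy, so the filter is not Gaussian, and the regression coefficients are produced by the filter itself.

\subsection{Contributions}
Let $\sigma$ denote the size of the observation noise.
\begin{itemize}
\item We show that the NC estimator of the deterministic-transport EnKBF is the exact likelihood of a surrogate model, and bound its error by the residual of a regression (Proposition \ref{prop:surr}).
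\item Our main result, Theorem \ref{theo:main}, gives a mean squared error (MSE) of $\mathcal{O}(\sigma T+\sigma^2T^2)$ for the true log-NC. It needs $d_x+1$ particles and no covariance inflation, and it holds for exponentially long times. It covers the partially observed Lorenz models with their untruncated quadratic drifts.
\item We deduce that the ensemble approximates the optimal filter, and that one extra Gaussian path gives a positive unbiased estimator of $\oZ_T$. Two examples show that the choice of variant and the structural assumption on $f$ both matter.
\item We prove that the EnKBF posterior of a static parameter approaches the exact posterior when $\sigma T\to0$, and we bound the error of the maximum EnKBF-likelihood estimator on much longer records (Theorem \ref{theo:param}).
\end{itemize}

\subsection{Outline}
Section \ref{sec:model} introduces the filters and our assumptions. Section \ref{sec:NC} contains the results on normalizing constants, and Section \ref{sec:param} treats parameter estimation and the Lorenz models. Open questions are collected in Section \ref{sec:conc}. The longer proofs are in the Appendix.

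\section{Model and Background}
\label{sec:model}

In this section we recall the Kalman--Bucy filter with data-dependent coefficients, and then the three ensemble filters of \cite{RCJ22}. We work on the space of continuous paths $(X,Y)$. The filtration of $Y$ is $\FF_t$ and that of $(X,Y)$ is $\GG_t$. The law of \eqref{eq:sig}--\eqref{eq:obs} is $\PP$, and $\mathbb{W}$ is the law obtained by deleting both drifts. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\KL$ for relative entropy, and $S:=C^\top R^{-1}C$.

\subsection{Kalman--Bucy Filters}

Let $b_t\in\mathbb{R}^{d_x}$ and $A_t\in\mathbb{R}^{d_x\times d_x}$ be bounded non-anticipative functionals of $Y$, and replace \eqref{eq:sig} by
\begin{equation}
dX_t=(b_t+A_tX_t)\,dt+Q^{1/2}dW_t,\qquad X_0\sim\mathcal{N}(\mathcal{M}_0,\mathcal{P}_0).\label{eq:surr}
\end{equation}
The system \eqref{eq:surr}, \eqref{eq:obs} has a unique weak solution. By \cite[Theorems 12.6 and 12.7]{LS01}, the process $(X_s)_{s\le t}$ is Gaussian given $\FF_t$, and the conditional mean and covariance of $X_t$ solve
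\begin{align}
dm_t&=(b_t+A_tm_t)\,dt+P_tC^\top R^{-1}(dY_t-Cm_t\,dt),\label{eq:mean}\\
\partial_tP_t&=A_tP_t+P_tA_t^\top+Q-P_tSP_t.\label{eq:ricc}
\end{align}
We use Girsanov's theorem in the following form \cite[Chapter 7]{LS01}. If the drift of $(X,Y)$ is a non-anticipative functional that is square integrable along every continuous path, then the law of a non-exploding solution is equivalent to $\mathbb{W}$ on $\GG_T$, with the usual exponential density.

\subsection{Ensemble Kalman--Bucy Filters}

For particles $\xi_t^1,\dots,\xi_t^N$ put
$$
m_t=\frac1N\sum_{i=1}^N\xi^i_t,\qquad a_t^i=\xi_t^i-m_t,\qquad P_t=\frac1{N-1}\sum_{i=1}^Na^i_t(a_t^i)^\top .
$$
With independent Brownian motions $W^i,V^i$, the vanilla, deterministic and deterministic-transport EnKBFs are
\begin{align}
d\xi^i_t&=f(\xi^i_t)dt+Q^{1/2}dW^i_t+P_tC^\top R^{-1}\big[dY_t-C\xi^i_tdt-R^{1/2}dV^i_t\big],\tag{\textbf{F1}}\\
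d\xi^i_t&=f(\xi^i_t)dt+Q^{1/2}dW^i_t+P_tC^\top R^{-1}\big[dY_t-\tfrac12C(\xi^i_t+m_t)dt\big],\tag{\textbf{F2}}\\
d\xi^i_t&=f(\xi^i_t)dt+\tfrac12QP_t^{-1}a^i_t\,dt+P_tC^\top R^{-1}\big[dY_t-\tfrac12C(\xi^i_t+m_t)dt\big].\tag{\textbf{F3}}
\end{align}
The factor $\frac12$ before $QP_t^{-1}$ is not displayed in \cite{RCJ22}; it is needed to obtain $Q$ rather than $2Q$ in \eqref{eq:ricc}. Unless stated otherwise we use \textbf{(F3)}, with $N\ge d_x+1$ and a deterministic initial ensemble such that $m_0=\mathcal{M}_0$ and $P_0=\mathcal{P}_0$. Any $N$ points that affinely span $\mathbb{R}^{d_x}$ can be normalized in this way by an affine map.

The least squares affine fit to $f$ over the ensemble is $x\mapsto b_t+A_tx$, where
\begin{equation}
\bar f_t=\frac1N\sum_{i=1}^Nf(\xi^i_t),\qquad A_t=\frac1{N-1}\sum_{i=1}^Nf(\xi^i_t)(a^i_t)^\top P_t^{-1},\qquad b_t=\bar f_t-A_tm_t.\label{eq:reg}
\end{equation}
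Averaging \textbf{(F3)} over $i$ gives \eqref{eq:mean} with these coefficients. Subtracting the average gives
$$
\partial_ta^i_t=f(\xi^i_t)-\bar f_t+\tfrac12(QP_t^{-1}-P_tS)a^i_t,
$$
and hence \eqref{eq:ricc}. The variables $a^i_t$ and $m_t-P_tC^\top R^{-1}Y_t$ solve an ordinary differential equation, so the ensemble is defined locally in time for every continuous path $Y$.

\subsection{Assumptions}

Let $\Pi\neq0$ be an orthogonal projection of $\mathbb{R}^{d_x}$; its range consists of the accurately observed directions. We assume that $f$ is twice continuously differentiable and that the following hold for some $K\ge1$, some $x_*\in\mathbb{R}^{d_x}$, and all $x,u\in\mathbb{R}^{d_x}$.
\begin{itemize}
\item[(A1)] $|\nabla^2f(x)[u,u]|\le K|\Pi u||u|$ and $|f(0)|+|\nabla f(0)|\le K$.
\item[(A2)] $\langle u,\nabla f(x)u\rangle\le-|u|^2/K$ whenever $\Pi u=0$.
\item[(A3)] $\langle f(x),x-x_*\rangle\le K-|x-x_*|^2/K$ and $|x_*|\le K$.
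\item[(A4)] $|\mathcal{M}_0|\le K$, the eigenvalues of $Q$ and $\mathcal{P}_0$ lie in $[K^{-1},K]$, and
$$K^{-1}\sigma^{-2}\Pi\preceq S\preceq K(\sigma^{-2}\Pi+I).$$
\end{itemize}
By (A1) the drift is affine in the hidden directions, although hidden and observed coordinates may multiply each other. By (A2) the hidden directions are damped when the observed ones are held fixed, which still allows the full dynamics to be chaotic. The basic case of (A4) is $R=\sigma^2R_0$, with $\Pi$ the projection onto $(\ker C)^\perp$. Further sensors with noise of order one are also allowed. We set
$$
\alpha=1\ \text{ if }\Pi\ne I,\qquad\qquad\alpha=2\ \text{ if }\Pi=I.
$$
Throughout, $\Cc<\infty$ and $\cc>0$ depend only on $(K,d_x,N)$ and may change from line to line. We always take $\sigma\le\sigma_0(K,d_x,N)$.

Ensemble filters can diverge for dissipative signals \cite{KMT15}. To have an estimator whose MSE is well defined, we introduce
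\begin{equation}
\tau=\inf\big\{t\ge0:\ |m_t|\ge\sigma^{-3/5}\ \text{ or }\ |\Pi m_t|\ge\sigma^{-2/5}\big\},\label{eq:tau}
\end{equation}
and from time $\tau$ on we replace $f$ by $x\mapsto-x$ in \textbf{(F3)} and \eqref{eq:reg}. Thus $(b_t,A_t)=(0,-I)$ for $t\ge\tau$, and \eqref{eq:mean}--\eqref{eq:ricc} hold at all times. Lemma \ref{lem:cov} shows that the ensemble then exists globally and that $(b_t,A_t)$ is bounded. The model \eqref{eq:sig} is never modified.

\section{Normalizing Constant Estimation}
\label{sec:NC}

In this section we identify the model whose likelihood the EnKBF computes. We then state our main result, its consequences, and two examples that mark its limits.

\subsection{Normalizing Constants}

Let $\eta_t$ be the law of $X_t$ given $\FF_t$ under $\PP$, and $\mathcal{M}_t$ its mean. The NC is the density of $\PP$ with respect to $\mathbb{W}$ on $\FF_T$. By the innovations formula \cite[Chapter 7]{LS01} its logarithm is
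\begin{equation}
\oU_T=\log\oZ_T=\int_0^T\langle C\mathcal{M}_t,R^{-1}dY_t\rangle-\frac12\int_0^T\langle\mathcal{M}_t,S\mathcal{M}_t\rangle\,dt.\label{eq:nc}
\end{equation}
The same formula holds for the model \eqref{eq:surr}, with its own conditional mean. The estimator of \cite{CDJ22,RCJ22} substitutes the sample mean for $\mathcal{M}_t$, as in Algorithm \ref{alg:nc}.

\begin{algorithm}[h!]
\caption{Deterministic-transport estimation of the log-normalizing constant}
\label{alg:nc}
\begin{enumerate}
\item \textbf{Input:} a horizon $T$ and an ensemble size $N\ge d_x+1$.
\item \textbf{Initialize:} choose $\xi_0^1,\dots,\xi_0^N$ with sample mean $\mathcal{M}_0$ and sample covariance $\mathcal{P}_0$.
\item \textbf{Propagate:} solve \textbf{(F3)} on $[0,T]$, with the safeguard \eqref{eq:tau}.
\item \textbf{Output:} $\displaystyle\oU^N_T=\log\oZ_T^N=\int_0^T\langle Cm_t,R^{-1}dY_t\rangle-\frac12\int_0^T\langle m_t,Sm_t\rangle\,dt$.
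\end{enumerate}
\end{algorithm}

\subsection{The Surrogate Model}

Let $\tP$ be the law of \eqref{eq:surr}, \eqref{eq:obs} when $(b_t,A_t)$ are the regression coefficients of the ensemble driven by $Y$. We call this the surrogate model. Define
$$
g_t=\mathcal{N}(m_t,P_t),\qquad r_t=f(X_t)-b_t-A_tX_t,\qquad \mathcal{I}_T=\int_0^T|Q^{-1/2}r_t|^2dt.
$$
By Girsanov's theorem $\PP$ and $\tP$ are equivalent on $\GG_T$, with
\begin{equation}
\Lambda_T(X,Y):=\frac{d\PP}{d\tP}\Big|_{\GG_T}=\exp\Big\{\int_0^T\big\langle Q^{-1}r_t,\,dX_t-(b_t+A_tX_t)dt\big\rangle-\frac12\mathcal{I}_T\Big\}.\label{eq:lambda}
\end{equation}

\begin{proposition}
\label{prop:surr}
Assume (A1)--(A4). The filter of the surrogate model is $g_t$ and its normalizing constant is $\oZ^N_T$. Moreover,
$$
0\le\EE\big[\oU_T-\oU^N_T\big]\le\EE[\log\Lambda_T]=\tfrac12\EE[\mathcal{I}_T],\qquad
\EE\big[(\oU_T-\oU^N_T)^2\big]\le3\,\EE[\mathcal{I}_T]+\tfrac12\EE[\mathcal{I}_T^2].
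$$
\end{proposition}

\begin{proof}
Once the path $Y$ and the functions $b,A$ are given, \eqref{eq:mean}--\eqref{eq:ricc} have a unique solution. Both the sample moments and the conditional moments under $\tP$ solve them, so these coincide. Together with \eqref{eq:nc} this proves the first claim, and therefore
$$\zeta:=\oZ_T/\oZ_T^N=\tE[\Lambda_T|\FF_T].$$
Lemmas \ref{lem:cov} and \ref{lem:exit} show that $\EE[\mathcal{I}_T^2]<\infty$. Under $\PP$ we have $\log\Lambda_T=\int_0^T\langle Q^{-1/2}r_t,dW_t\rangle+\frac12\mathcal{I}_T$. Since $\zeta^{-1}=\EE[\Lambda_T^{-1}|\FF_T]$, Jensen's inequality gives $\log\zeta\le\EE[\log\Lambda_T|\FF_T]$. This yields the upper bound on the mean, and also
$$\EE[(\log\zeta)_+^2]\le\EE[(\log\Lambda_T)^2]\le2\EE[\mathcal{I}_T]+\tfrac12\EE[\mathcal{I}_T^2].$$
Next, $\EE[\log\zeta]=\tE[\zeta\log\zeta-\zeta+1]$, where the integrand is non-negative. For $0<z\le1$ one has $z(\log z)^2\le2(z\log z-z+1)$. Hence $\EE[(\log\zeta)_-^2]\le2\EE[\log\zeta]\le\EE[\mathcal{I}_T]$.
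\end{proof}

\subsection{Deterministic-Transport EnKBF}

We can now state our main result.

\begin{theorem}
\label{theo:main}
Assume (A1)--(A4) and let $N\ge d_x+1$. There exist $\sigma_0,\cc>0$ and $\Cc<\infty$, depending only on $(K,d_x,N)$, such that for $\sigma\le\sigma_0$ and $1\le T\le\exp(\cc\sigma^{-1/5})$,
$$
0\le\EE\big[\oU_T-\oU_T^N\big]\le\EE[\log\Lambda_T]\le\Cc\sigma^\alpha T,\qquad
\EE\Big[\big(\oU_T-\oU_T^N\big)^2\Big]\le\Cc\big(\sigma^\alpha T+\sigma^{2\alpha}T^2\big).
$$
In addition $\PP(\tau\le T)\le\exp(-\cc\sigma^{-1/5})$.
\end{theorem}

Thus $d_x+1$ particles give an MSE of $\mathcal{O}(\epsilon^2)$ whenever $\sigma^\alpha T\le\epsilon^2\le1$. This is an absolute error, in a quantity whose two terms in \eqref{eq:nc} are of order $T/\sigma^2$. By the last statement, the estimator coincides with the one without safeguard outside an event of exponentially small probability.

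\begin{rem}
The rate has a simple explanation. By (A1) the residual $r_t$ is essentially the product of the observed error, of size $\sigma^{1/2}$, and the total error, of size one. These sizes are automatic under $\tP$, where $g_t$ is the exact filter. Under $\PP$ the natural Lyapunov function bounds the total error only by $\sigma^{-1/2}$, which gives no convergence. We therefore use Lyapunov functions only to exclude large excursions. The precise sizes are carried from $\tP$ to $\PP$ by an exponential moment, which hypercontractivity controls over long times.
\end{rem}

The remaining bias in $\oZ_T^N$ can be removed by importance sampling from a Gaussian approximating model, a device of Durbin and Koopman \cite{DK97}. Given $Y$, draw one path $\widetilde X$ on $[0,T]$ from the Gaussian law $\tP(X\in\cdot\,|\FF_T)$ and set
$$
\widehat Z_T=\oZ_T^N\,\Lambda_T(\widetilde X,Y).
$$

\begin{cor}
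\label{cor:main}
In the setting of Theorem \ref{theo:main}:
\begin{itemize}
\item[(i)] $\widehat Z_T>0$, $\ \EE[\widehat Z_T|\FF_T]=\oZ_T$, and $\ \EE\big|\widehat Z_T/\oZ_T-1\big|\le\Cc(\sigma^\alpha T)^{1/2}$;
\item[(ii)] $\displaystyle\frac1T\int_0^T\EE\big[\KL(\eta_t\,|\,g_t)\big]dt\le\Cc\sigma^\alpha$.
\end{itemize}
\end{cor}

Unbiased estimation of the NC was left as a future direction in \cite{RCJ22}. Part (i) provides it, in continuous time, for the nonlinear model. Part (ii) shows that the ensemble also quantifies the uncertainty in the hidden coordinates correctly.

\subsection{Other Variants and Other Drifts}

The experiments of \cite{RCJ22} indicate that \textbf{(F3)} behaves differently from the two stochastic variants. With accurate observations the difference is large, since \textbf{(F1)} and \textbf{(F2)} need $N\gg T/\sigma$ even for a linear model.

\begin{proposition}
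\label{prop:other}
Let $d_x=d_y=1$, $f(x)=-x$, $C=Q=\mathcal{P}_0=1$, $\mathcal{M}_0=0$ and $R=\sigma^2$. If $\oU^N_T$ is computed from \textbf{(F1)} or \textbf{(F2)}, then for all $N\ge2$, $\sigma\le\frac12$ and $T\ge1$,
$$
\EE\big[\oU_T-\oU^N_T\big]\ge\frac{e^{-7}}4\,\frac{T}{N\sigma}.
$$
\end{proposition}

The factor $|\Pi u|$ in (A1) cannot be replaced by $|u|$. The next drift satisfies that weaker condition, as well as (A2) and (A3).

\begin{proposition}
\label{prop:cos}
Let $f(x)=(-x_1+\cos x_2,-x_2)$, $C=(1,0)$, $Q=\mathcal{P}_0=I$, $\mathcal{M}_0=0$ and $R=\sigma^2$. Fix $T\ge1$ and an initial ensemble that is invariant under $x_2\mapsto-x_2$. Then for \textbf{(F3)}, $\oU_T-\oU^N_T$ does not tend to zero in probability as $\sigma\to0$.
\end{proposition}

\section{Parameter Estimation}
\label{sec:param}

In this section we turn to inference with $\oZ_T^N$ in place of the likelihood, and then verify our assumptions for the Lorenz models.

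\subsection{Bayesian and Maximum Likelihood Estimation}

Let $(f,Q,C,\mathcal{M}_0,\mathcal{P}_0)$ and the initial ensemble depend measurably on a parameter $\theta$, which may include a model index. Suppose that (A1)--(A4) hold for every $\theta$, with the same $K,\Pi,\sigma$ and $R$. Each signal has a unique invariant law; see \eqref{eq:harris}. Let $\nu_\theta$ be the law of $(Y_t)_{t\in[0,1]}$ when the signal starts from it. We measure the distance between parameters by
$$\delta(\theta,\theta')=\sup_E|\nu_\theta(E)-\nu_{\theta'}(E)|,$$
so that no identifiability assumption is needed.

\begin{theorem}
\label{theo:param}
Let $N$, $\sigma$ and $T$ be as in Theorem \ref{theo:main}.
\begin{itemize}
\item[(i)] Let $\theta$ have any prior $\pi$, and let $Y$ be generated by \eqref{eq:sig}--\eqref{eq:obs} given $\theta$. Then the posteriors $\pi_T(d\theta)\propto\oZ_{T,\theta}\,\pi(d\theta)$ and $\pi^N_T(d\theta)\propto\oZ^N_{T,\theta}\,\pi(d\theta)$ satisfy
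$$\EE\big[\KL(\pi_T\,|\,\pi_T^N)\big]\le\Cc\sigma^\alpha T.$$
\item[(ii)] Let $\Theta$ be a set of $M$ parameters containing the true one, $\theta^*$. Let $\hat\theta$ maximize $\oU^N_{T,\theta}$ over those $\theta\in\Theta$ with $\tau_\theta>T$, and be arbitrary if there are none. Then
$$\EE_{\theta^*}\big[\delta(\hat\theta,\theta^*)^2\big]\le\Cc\log(1/\sigma)\Big(\sigma^\alpha+\frac{\log(2M)}T\Big).$$
\end{itemize}
\end{theorem}

Part (ii) remains informative when $\sigma^\alpha T$ is large, that is, when the bound on the log-NC is no longer small. On such records the Gaussian approximation contributes an error of at most order $\sigma^{\alpha/2}$, up to a logarithm.

\begin{rem}
Continuous drift parameters can be handled by a grid. Suppose that the true drift satisfies our assumptions and differs from that of a grid point $\theta^*$ by at most $T^{-2}(1+|x|^2)$. By Girsanov's theorem, Pinsker's inequality and the moment bound of Lemma \ref{lem:exit}, the law of the data changes by at most $\Cc/T$ in total variation. So (ii) still holds. For bounded sets of Lorenz parameters, such grids have $\log M=\mathcal{O}(1+\log T)$.
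\end{rem}

\subsection{Stochastic Lorenz 63 Model}

For $\theta_1,\theta_3>0$ let
$$f(x)=\big(\theta_1(x_2-x_1),\ \theta_2x_1-x_2-x_1x_3,\ x_1x_2-\theta_3x_3\big),$$
and take $C=(1,0,0)$, $R=\sigma^2$. Then $\nabla^2f(x)[u,u]=2u_1(0,-u_3,u_2)$, which gives (A1). If $u_1=0$ then $\langle u,\nabla f(x)u\rangle=-u_2^2-\theta_3u_3^2$, which gives (A2). With $x_*=(0,0,\theta_1+\theta_2)$,
$$\langle f(x),x-x_*\rangle=-\theta_1x_1^2-x_2^2-\theta_3x_3(x_3-\theta_1-\theta_2),$$
which gives (A3). Hence Theorems \ref{theo:main} and \ref{theo:param} apply with four particles and $\alpha=1$, uniformly over compact sets of parameters. This includes the chaotic values $(10,28,8/3)$. For an invertible $C$, such as the one used in \cite{RCJ22}, and $R=\sigma^2R_0$, they apply with $\alpha=2$.

\subsection{Stochastic Lorenz 96 Model}

Let $d_x\ge4$ and $f_i(x)=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\theta$, with cyclic indices. Observe, with $R=\sigma^2I$, all coordinates outside a set of hidden indices whose mutual cyclic distances are at least three. This includes the two-out-of-three pattern of \cite{LSS16}. Each quadratic term involves two indices at distance one or two, so it has an observed factor, and (A1) holds. If $u$ is supported on the hidden indices then $\langle u,\nabla f(x)u\rangle=-|u|^2$, which is (A2). Finally $\langle f(x),x\rangle=-|x|^2+\theta\sum_ix_i$ gives (A3). Both theorems therefore apply with $N=d_x+1$, for every forcing $\theta$.

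\section{Conclusion}
\label{sec:conc}

We have shown that the deterministic-transport EnKBF, with a fixed number of particles, estimates the true normalizing constant of a class of partially observed nonlinear diffusions. The error is governed by the observation noise rather than by the strength of the nonlinearity. This justifies its use for parameter estimation and model comparison in the Lorenz models when the observations are accurate.

Several questions remain. Our results are in continuous time, and it would be natural to combine the correction $\Lambda_T$ with the multilevel discretizations of \cite{RCJ22} and determine the total cost. We have not tracked the dependence of $\sigma_0$ and $\Cc$ on the dimension, and ensembles with $N\le d_x$ would require localization. We do not claim that the exponent $\alpha$ is optimal. Finally, Theorem \ref{theo:param} concerns offline estimation, and it does not cover the recursive scheme of \cite{RCJ22}.

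\section*{Appendix}
\appendix

Appendix \ref{app:A} gives pathwise bounds on the ensemble and excludes large excursions under $\PP$. Appendix \ref{app:B} proves the exponential moment bound under $\tP$. Appendix \ref{app:C} combines the two. Assumptions (A1)--(A4) are in force, except in the proofs of Propositions \ref{prop:other} and \ref{prop:cos}. Time indices are often omitted.

\section{Analysis for the EnKBF}
\label{app:A}

By polarization, (A1) implies that $\nabla^2f$ is bounded and that $\nabla^2f(x)[u,u']=0$ if $\Pi u=\Pi u'=0$. In particular $\nabla f(x)u=\nabla f(\Pi x)u$ if $\Pi u=0$. Therefore, for all $x$ and $u$,
\begin{align}
|\nabla f(x)u|&\le\Cc(1+|x|)|\Pi u|+\Cc(1+|\Pi x|)|u|,\label{eq:grad}\\
|f(x+u)-f(x)-\nabla f(x)u|&\le K|\Pi u||u|.\label{eq:taylor}
\end{align}
Put $v_t=\tr P_t$, $p_t=\tr(\Pi P_t)$ and $w_t=\tr P_t^{-1}$. The definition of $P$ gives
\begin{equation}
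|a^i|^2\le Nv,\qquad|\Pi a^i|^2\le Np,\qquad\langle a^i,P^{-1}a^i\rangle\le Nd_x.\label{eq:anom}
\end{equation}
Let $q(x)=f(x)-f(m)-\nabla f(m)(x-m)$. For $t<\tau$, since $\sum_ia^i=0$,
\begin{equation}
\bar f=f(m)+\frac1N\sum_iq(\xi^i),\quad A=\nabla f(m)+\frac1{N-1}\sum_iq(\xi^i)(a^i)^\top P^{-1},\quad|q(\xi^i)|\le\Cc\sqrt{pv}.\label{eq:q}
\end{equation}
The observed variance falls from order one to order $\sigma$ during a short initial period. To describe it, let $j_t=\sigma^2(\sigma^2+t)^{-1}\mathbf{1}_{\{t\le\sigma\}}$, for which
\begin{equation}
\int_0^\infty j_t\,dt=\sigma^2\log(1+\sigma^{-1})\le\sigma,\qquad\int_0^\infty j_t^2\,dt\le\sigma^2.\label{eq:j}
\end{equation}

\begin{lem}
\label{lem:cov}
For every continuous path $Y$ the ensemble exists for all $t\ge0$, and
$$v_t\le\Cc,\qquad w_t\le\Cc\sigma^{-1},\qquad|A_t|\le\Cc\sigma^{-3/5},\qquad|b_t|\le\Cc\sigma^{-6/5}.$$
For $t\le\tau$ we also have $p_t\le\Cc(\sigma+j_t)$.
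\end{lem}

\begin{proof}
We first consider times before $\tau$ in the maximal interval on which the ensemble exists and $P$ is invertible. There $|\nabla f(m)|\le\Cc\sigma^{-3/5}$.

Let $y=|P\Pi|$, so that $p\le\sqrt{d_x}\,y$ and $\tr(PSP)\ge y^2/(K\sigma^2)$. The matrices $P$ and $(I-\Pi)P(I-\Pi)$ differ by at most $2y$ in norm, so (A2) gives
$$\tr(\nabla f(m)P)\le-(v-p)/K+\Cc\sigma^{-3/5}y.$$
Taking the trace in \eqref{eq:ricc}, and using \eqref{eq:anom}, \eqref{eq:q} and then Young's inequality,
$$
\partial_tv\le-\frac{2v}K+\Cc\sigma^{-3/5}y+\Cc\sqrt y\,v+\Cc-\frac{y^2}{K\sigma^2}\le-\frac{2v}K+\Cc_1+\Cc_1\sigma^{2/3}v^{4/3}.
$$
For small $\sigma$ the right side is negative at $v=K(d_x+\Cc_1)$. Since $v_0\le Kd_x$, this level is never reached.

With $v\le\Cc$, the bounds \eqref{eq:grad}--\eqref{eq:anom} give
\begin{equation}
|f(\xi^i)-f(m)|\le\Cc\big(\sigma^{-3/5}\sqrt p+\sigma^{-2/5}\big).\label{eq:fdiff}
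\end{equation}
We have $\tr(\Pi AP)=(N-1)^{-1}\sum_i\langle\Pi a^i,f(\xi^i)-f(m)\rangle$ and $\tr(\Pi PSP)\ge p^2/(d_xK\sigma^2)$. Hence
$$
\partial_tp\le\Cc\Big(\frac p\sigma+\sqrt{\frac p\sigma}+1\Big)-\frac{p^2}{d_xK\sigma^2}\le\Cc-\cc\,\frac{p^2}{\sigma^2}.
$$
For a large constant $B$, the function $B(\sigma+\sigma^2/(\sigma^2+t))$ is a supersolution which starts above $p_0$. It is at most $2B(\sigma+j_t)$, which proves the bound on $p$.

By \eqref{eq:anom} we have $|P^{-1}a^i|\le\Cc\sqrt w$, so \eqref{eq:q} gives $|A|\le\Cc(\sigma^{-3/5}+\sqrt w)$. Therefore
$$
\partial_tw=-2\tr(P^{-1}A)-\tr(P^{-1}QP^{-1})+\tr S\le\Cc(\sigma^{-3/5}+\sqrt w)w-\cc w^2+\Cc\sigma^{-2}.
$$
The right side is negative once $w$ exceeds a large multiple of $\sigma^{-1}$. This bounds $w$, and hence $A$ and $b$. The ensemble thus stays in a compact set on which $P$ is invertible, so it exists up to $\tau$.

After $\tau$ we have $(b,A)=(0,-I)$. Then $\partial_tv\le-2v+\tr Q$, the inequality for $w$ still holds, and $m$ solves a linear equation. The remaining claims follow.
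\end{proof}

We measure the error $e_t=X_t-m_t$ in two ways. Let $P^+$ be the inverse of $\Pi P\Pi$ on the range of $\Pi$, extended by zero, and set
$$
H_t=\langle e_t,P_t^{-1}e_t\rangle,\qquad H^o_t=\langle e_t,P_t^+e_t\rangle,\qquad\hat e_t=P_tP_t^+e_t.
$$
Since $\Pi PP^+=\Pi$ and $P^+PP^+=P^+$,
\begin{equation}
\Pi\hat e=\Pi e,\qquad\langle\hat e,P^{-1}\hat e\rangle=H^o,\qquad\langle e-\hat e,P^{-1}(e-\hat e)\rangle=H-H^o.\label{eq:hat}
\end{equation}
The last identity holds for every vector $e$, so $P^+\preceq P^{-1}$. Also $|e|^2\le vH$ and $|\Pi e|^2\le pH^o$.

\begin{lem}
\label{lem:res}
For $t<\tau$ we have $|r_t|^2\le\Cc(\sigma+j_t)^\alpha(1+H^o_t)(1+H_t)$.
\end{lem}

\begin{proof}
By \eqref{eq:q},
$$r=q(X)-\frac1N\sum_iq(\xi^i)-\frac1{N-1}\sum_iq(\xi^i)\langle a^i,P^{-1}e\rangle.$$
By \eqref{eq:taylor} and \eqref{eq:anom}, the squared norms of the three terms are at most $\Cc pvH^oH$, $\Cc pv$ and $\Cc pvH$. Apply Lemma \ref{lem:cov}, noting that $v=p$ if $\Pi=I$.
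\end{proof}

Define the $\GG_t$-stopping time
$$
\rho=\inf\big\{t\ge0:\ |X_t|\ge\sigma^{-1/10}\ \text{ or }\ H_t\ge\sigma^{-11/10}\ \text{ or }\ H_t^o\ge\sigma^{-1/2}\big\}.
$$

\begin{lem}
\label{lem:exit}
We have $\rho\le\tau$, and $\PP(\rho\le T)\le T\exp(-\cc\sigma^{-1/5})$ for all $T\ge1$. Moreover $\EE|X_t|^{16}\le\Cc(1+t)$ for all $t\ge0$.
\end{lem}

\begin{proof}
If $\tau<\rho$, then Lemma \ref{lem:cov} gives $|m_\tau|\le\sigma^{-1/10}+\Cc\sigma^{-11/20}$ and $|\Pi m_\tau|\le\sigma^{-1/10}+\Cc\sigma^{-1/4}$. For small $\sigma$ this contradicts \eqref{eq:tau}. So $\rho\le\tau$.

We shall use one estimate three times. Suppose that, before a stopping time $\rho'$, a continuous semimartingale $\Phi\ge0$ satisfies
\begin{equation}
d\Phi\le\big(-\tfrac12D+\beta+h_t\big)dt+d\mathcal{L},\qquad d\langle \mathcal{L}\rangle\le4D\,dt,\qquad D\ge\gamma\Phi.\label{eq:lyap}
\end{equation}
Here $\mathcal{L}$ is its local martingale part, $\beta,\gamma>0$ are constants, and $h\ge0$ is deterministic. By It\^o's formula the drift of $e^{\Phi/8}$ is at most
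$$\tfrac18e^{\Phi/8}\big(-\tfrac14\gamma\Phi+\beta+h\big)\le\beta e^{\beta/(2\gamma)}+\tfrac18he^{\Phi/8}.$$
Multiplying by $\exp(-\frac18\int_0^th)$, localizing and applying Fatou's lemma, we get
\begin{equation}
\EE\big[e^{\Phi_{T\wedge\rho'}/8}\big]\le e^{\frac18\int_0^\infty h}\Big(\EE\big[e^{\Phi_0/8}\big]+\beta Te^{\beta/(2\gamma)}\Big).\label{eq:lyap2}
\end{equation}

\emph{The signal.} By (A3), $\Phi=|X-x_*|^2/K^2$ satisfies \eqref{eq:lyap} at all times, with $D=\Phi/K$, $\gamma=1/K$, $\beta=\Cc$ and $h=0$. Also $\EE[e^{\Phi_0/8}]\le\Cc$ by (A4). In particular $X$ does not explode, and \eqref{eq:lyap2} gives the moment bound.

\emph{The total error.} For $t<\rho$,
$$
de=\big(f(X)-\bar f-PSe\big)dt+Q^{1/2}dW-PC^\top R^{-1/2}dV,\qquad f(X)-\bar f=Ae+r.
$$
Let $z=P^{-1}e$ and $D=\langle z,Qz\rangle+\langle e,Se\rangle$. When It\^o's formula is combined with \eqref{eq:ricc}, the terms containing $A$ cancel, leaving
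$$
dH=\big(-D+2\langle z,r\rangle+\tr[P^{-1}(Q+PSP)]\big)dt+d\mathcal{L},\qquad d\langle \mathcal{L}\rangle=4D\,dt.
$$
By Lemma \ref{lem:cov} and (A4), we have $D\ge\cc H$ and
\begin{equation}
\tr[P^{-1}(Q+PSP)]\le K(w+\sigma^{-2}p+v)\le\Cc\sigma^{-2}(\sigma+j_t).\label{eq:trace}
\end{equation}
Furthermore $2\langle z,r\rangle\le\frac12D+2K|r|^2$, and $|r|^2\le\Cc\sigma^{-8/5}(\sigma+j_t)$ by Lemma \ref{lem:res}. So $H$ satisfies \eqref{eq:lyap} before $\rho$, with $\beta=\Cc\sigma^{-1}$, $\gamma=\cc$ and $h=\Cc\sigma^{-2}j$.

\emph{The observed error.} Let $z^o=P^+e$ and $D^o=\langle z^o,Qz^o\rangle+\langle\hat e,S\hat e\rangle$. Using $\partial_tP^+=-P^+(\partial_tP)P^+$ and $Pz^o=\hat e$, we find
$$
dH^o=\Big(-D^o+2\langle z^o,f(X)-\bar f-A\hat e\rangle-2\langle\hat e,S(e-\hat e)\rangle+\tr[P^+(Q+PSP)]\Big)dt+d\mathcal{L}^o,
$$
with $d\langle \mathcal{L}^o\rangle=4D^odt$. Since $H^o=\langle z^o,\Pi e\rangle$,
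$$D^o\ge K^{-1}\big(|z^o|^2+\sigma^{-2}|\Pi e|^2\big)\ge2H^o/(K\sigma).$$
The trace is bounded by \eqref{eq:trace}, because $P^+\preceq P^{-1}$. The two inner products sum to at most
$$\tfrac12D^o+4K|f(X)-\bar f|^2+4K|A\hat e|^2+2\langle e-\hat e,S(e-\hat e)\rangle.$$
We bound the last three terms for $t<\rho$. Applying \eqref{eq:taylor} at the point $X$, and then \eqref{eq:q},
$$|f(X)-\bar f|^2\le\Cc\big((1+|X|^2)|e|^2+|\Pi e|^2|e|^2+1\big)\le\Cc\big(\sigma^{-13/10}+\sigma^{-8/5}p\big).$$
Next, $A\hat e=(N-1)^{-1}\sum_i(f(\xi^i)-f(m))\langle a^i,P^{-1}\hat e\rangle$. So \eqref{eq:anom}, \eqref{eq:fdiff} and \eqref{eq:hat} give
$$|A\hat e|^2\le\Cc\big(\sigma^{-6/5}p+\sigma^{-4/5}\big)H^o\le\Cc\big(\sigma^{-17/10}p+\sigma^{-13/10}\big).$$
Finally $\Pi(e-\hat e)=0$, so (A4) and \eqref{eq:hat} give $\langle e-\hat e,S(e-\hat e)\rangle\le KvH\le\Cc\sigma^{-11/10}$. Hence $H^o$ satisfies \eqref{eq:lyap} before $\rho$, with $\beta=\Cc\sigma^{-13/10}$, $\gamma=\cc\sigma^{-1}$ and $h=\Cc\sigma^{-2}j$.

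\emph{Conclusion.} The variable $H_0$ is chi-squared with $d_x$ degrees of freedom, and $H_0^o\le H_0$. By \eqref{eq:j}, $\exp(\frac18\int h)\le\sigma^{-\Cc}$. On $\{\rho\le T\}$ one of the three processes is at or above its threshold at time $T\wedge\rho$. Markov's inequality and \eqref{eq:lyap2} therefore give
$$
\PP(\rho\le T)\le T\sigma^{-\Cc}\Big(e^{-\cc\sigma^{-1/5}}+e^{\Cc\sigma^{-1}-\sigma^{-11/10}/8}+e^{\Cc\sigma^{-3/10}-\sigma^{-1/2}/8}\Big),
$$
which implies the claim for small $\sigma$.
\end{proof}

\section{Analysis for the Surrogate Model}
\label{app:B}

We use Nelson's hypercontractivity theorem \cite{N73} in the following form. Let $(G,G')$ be jointly Gaussian vectors such that the squared correlation between any linear form in $G$ and any linear form in $G'$ is at most $1/3$. Then for every measurable $\varphi\ge0$,
\begin{equation}
\big\|\EE[\varphi(G)|G']\big\|_{\mathbb{L}_4}\le\|\varphi(G)\|_{\mathbb{L}_2}.\label{eq:nelson}
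\end{equation}

\begin{lem}
\label{lem:corr}
There is a constant $L_0=L_0(K,d_x,N)\ge1$ such that, whenever $t\ge s+L_0$, the law of $(X_s,X_t)$ under $\tP(\cdot\,|\FF_t)$ satisfies the hypothesis of \eqref{eq:nelson}.
\end{lem}

\begin{proof}
This law is Gaussian. For $t\ge s$ let $\Gamma_t=\mathrm{Cov}(X_t,X_s|\FF_t)$ and $\Sigma_t=\mathrm{Cov}(X_s|\FF_t)$ under $\tP$. The Riccati equation for the enlarged signal $(X_t,X_{t\wedge s})$ gives
$$\partial_t\Gamma=(A-PS)\Gamma,\qquad\partial_t\Sigma=-\Gamma^\top S\Gamma,\qquad\Gamma_s=\Sigma_s=P_s.$$
By Lemma \ref{lem:cov}, $Q\succeq\cc P$. So the matrix $J=\Gamma^\top P^{-1}\Gamma$ satisfies
$$\partial_tJ=-\Gamma^\top\big(S+P^{-1}QP^{-1}\big)\Gamma\preceq\partial_t\Sigma-\cc J.$$
As $\partial_t\Sigma\preceq0$, it follows that $\partial_t(e^{\cc(t-s)}J)\preceq\partial_t\Sigma$. Since $J_s=\Sigma_s$, we obtain $\Gamma_t^\top P_t^{-1}\Gamma_t\preceq e^{-\cc(t-s)}\Sigma_t$. This says that all the squared correlations are at most $e^{-\cc(t-s)}$.
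\end{proof}

Iterating \eqref{eq:nelson} to decouple a Gaussian Markov process is a classical argument in Euclidean field theory \cite{GRS75}. Here the process is Gaussian only conditionally, and the conditioning changes at each step. The next lemma shows that the argument survives, with the filters in place of the marginal laws.

\begin{lem}
\label{lem:dec}
Let $t_k=t_0+kL_0$ for $0\le k\le n$. Let $F_k\ge0$ be an $\FF_{t_k}$-measurable random function on $\mathbb{R}^{d_x}$ such that $\int F_k^4\,dg_{t_k}\le c_k^4$ almost surely, where $c_k$ is deterministic. Then
$$\tE\Big[\prod_{k=0}^nF_k(X_{t_k})\Big]\le\prod_{k=0}^nc_k.$$
\end{lem}

\begin{proof}
By monotone convergence we may assume that the $F_k$ are bounded. Put
$$\psi_k=\tE\Big[\prod_{i\le k}F_i(X_{t_i})\,\Big|\,\FF_{t_k},X_{t_k}\Big],\qquad\chi_k=\tE\big[\psi_k^2\,|\,\FF_{t_k}\big]^{1/2}.$$
After time $t_k$, the drift in \eqref{eq:surr} does not depend on the earlier values of $X$. So $\GG_{t_k}$ and the future of $(X,Y)$ are conditionally independent given $(\FF_{t_k},X_{t_k})$, and
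$$\psi_{k+1}=F_{k+1}(X_{t_{k+1}})\ \tE\big[\psi_k\,|\,\FF_{t_{k+1}},X_{t_{k+1}}\big].$$
Given $\FF_{t_{k+1}}$, the variable $\psi_k$ is a function of $X_{t_k}$, and $X_{t_{k+1}}$ has law $g_{t_{k+1}}$. H\"older's inequality, Lemma \ref{lem:corr} and \eqref{eq:nelson}, applied conditionally, give
$$\chi_{k+1}\le c_{k+1}\,\tE\big[\psi_k^2\,|\,\FF_{t_{k+1}}\big]^{1/2}.$$
The square root is concave, so $\tE[\chi_{k+1}|\FF_{t_k}]\le c_{k+1}\chi_k$. Since $\chi_0\le c_0$ and $\tE[\psi_n]\le\tE[\chi_n]$, the result follows.
\end{proof}

\begin{lem}
\label{lem:exp}
For all $T\ge1$ we have $\tE[\exp(3\mathcal{I}_{T\wedge\rho})]\le\exp(\Cc\sigma^\alpha T)$.
\end{lem}

\begin{proof}
Let $\Psi_t=(1+H_t\wedge\sigma^{-1/2})(1+H_t)$. Before $\rho$ we have $H^o\le H\wedge\sigma^{-1/2}$, so Lemma \ref{lem:res} gives
\begin{equation}
6\,\mathcal{I}_{T\wedge\rho}\le\Cc_2\int_0^\sigma j_t^\alpha\Psi_t\,dt+\Cc_2\,\sigma^\alpha\int_0^T\Psi_t\,dt.\label{eq:split}
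\end{equation}
By the Cauchy--Schwarz inequality it is enough to bound the exponential moment of each term.

Under $\tP(\cdot\,|\FF_t)$ the variable $H_t$ is chi-squared with $d_x$ degrees of freedom. If $0\le\lambda\le\sigma^{1/2}/8$ then $\lambda\Psi_t\le(1+H_t)/4$. From $e^x\le1+xe^x$ we obtain
\begin{equation}
\tE\big[e^{\lambda\Psi_t}|\FF_t\big]\le1+\lambda\,\tE\big[(1+H_t)^2e^{(1+H_t)/4}\,|\,\FF_t\big]\le e^{\Cc\lambda}.\label{eq:chi}
\end{equation}
Below we use this only with $\lambda=\mathcal{O}(\sigma^\alpha)$, which is admissible for small $\sigma$.

For the first term in \eqref{eq:split}, apply Jensen's inequality to the probability density proportional to $j^\alpha$. By \eqref{eq:j} and \eqref{eq:chi}, the exponential moment is at most $e^{\Cc\sigma^\alpha}$. For the second term let $n=\lceil T/L_0\rceil$. Jensen's inequality gives
$$
\exp\Big(\Cc_2\sigma^\alpha\int_0^{nL_0}\Psi_t\,dt\Big)\le\frac1{L_0}\int_0^{L_0}\prod_{k=0}^{n-1}\exp\big(\Cc_2L_0\sigma^\alpha\Psi_{s+kL_0}\big)\,ds.
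$$
By Lemma \ref{lem:dec}, and \eqref{eq:chi} with $\lambda=4\Cc_2L_0\sigma^\alpha$, each product has expectation at most $e^{\Cc\sigma^\alpha n}$.
\end{proof}

\section{Analysis for the NC Estimator}
\label{app:C}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{proof}
Write $\mathcal{I}'=\mathcal{I}_{T\wedge\rho}$. By \eqref{eq:lambda}, $\Lambda_{T\wedge\rho}=\exp(\mathcal{L}-\mathcal{I}'/2)$, where $\mathcal{L}$ is the terminal value of a $\tP$-local martingale with quadratic variation $\mathcal{I}'$. The Cauchy--Schwarz inequality, the supermartingale property of stochastic exponentials and Lemma \ref{lem:exp} give
$$
\EE\big[e^{\mathcal{I}'}\big]=\tE\big[e^{\mathcal{L}-\mathcal{I}'}e^{3\mathcal{I}'/2}\big]\le\tE\big[e^{2\mathcal{L}-2\mathcal{I}'}\big]^{1/2}\,\tE\big[e^{3\mathcal{I}'}\big]^{1/2}\le e^{\kappa},\qquad\kappa:=\Cc\sigma^\alpha T.
$$
Hence $\EE[\mathcal{I}']\le\kappa$. Also $\EE[(\mathcal{I}')^2]\le\Cc(\kappa+\kappa^2)$. To see this for $\kappa\le1$ use $x^2\le2(e^x-1)$, and for $\kappa>1$ use $x^2\le2\kappa^2+4e^{x-\kappa}$; both hold for $x\ge0$.

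It remains to treat the times after $\rho$. By Lemma \ref{lem:cov}, $|r_t|\le\Cc\sigma^{-6/5}(1+|X_t|^2)$ for all $t$. So Lemma \ref{lem:exit} gives
$$
\EE\big[(\mathcal{I}_T-\mathcal{I}')^2\big]\le\PP(\rho\le T)^{1/2}\,\EE[\mathcal{I}_T^4]^{1/2}\le\Cc\sigma^{-5}T^3\exp\big(-\cc_1\sigma^{-1/5}/2\big),
$$
where $\cc_1$ is the constant in the exponent of that lemma. For $T\le\exp(\cc_1\sigma^{-1/5}/12)$ and small $\sigma$, the right side is at most $\sigma^4$. Therefore
$$\EE[\mathcal{I}_T]\le\Cc\sigma^\alpha T,\qquad\EE[\mathcal{I}_T^2]\le\Cc\big(\sigma^\alpha T+\sigma^{2\alpha}T^2\big),$$
and Proposition \ref{prop:surr} gives both error bounds. The bound on $\PP(\tau\le T)$ follows from Lemma \ref{lem:exit}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
(i) The ratio $\Lambda_T\oZ_T^N/\oZ_T$ is the density of $\PP(X\in\cdot\,|\FF_T)$ with respect to $\tP(X\in\cdot\,|\FF_T)$. This gives positivity and unbiasedness. By the chain rule, the mean relative entropy between these conditional laws is at most $\EE[\log\Lambda_T]$. Pinsker's and Jensen's inequalities then give $\EE|\widehat Z_T/\oZ_T-1|\le(2\EE[\log\Lambda_T])^{1/2}$.

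(ii) Fix $s\in[0,L_0)$. Apply Lemma \ref{lem:dec} at the times $t_k=s+kL_0\le T$, with $F_k=(d\eta_{t_k}/dg_{t_k})^{1/4}$ and $c_k=1$. It gives $\EE[\Lambda_T^{-1}\prod_kF_k(X_{t_k})]\le1$, so by Jensen's inequality
$$\frac14\sum_k\EE\big[\KL(\eta_{t_k}|g_{t_k})\big]\le\EE[\log\Lambda_T]\le\Cc\sigma^\alpha T.$$
Now integrate over $s$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:param}}

We use Harris' theorem \cite{HM11}: a Markov kernel which satisfies a geometric drift condition, and a minorization condition on a sufficiently large sublevel set of the Lyapunov function, is geometrically ergodic, with constants determined by those two conditions. For the time-one kernel of the signal, (A3) gives the drift condition with $|x-x_*|^2$. The minorization holds on every ball, with constants depending only on $K$, $d_x$ and the radius, since $Q$ is uniformly elliptic and $|f(x)|\le\Cc(1+|x|^2)$. Hence there is a unique invariant law $\mu$, and
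\begin{equation}
\sup_E\big|\PP(X_t\in E\,|\,X_0=x)-\mu(E)\big|\le\Cc(1+|x|^2)e^{-\cc t}.\label{eq:harris}
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:param}]
(i) By Proposition \ref{prop:surr}, $\pi_T^N$ is the exact posterior for the joint law $\pi(d\theta)\tP_\theta(dY)$. The relative entropy of $\pi(d\theta)\PP_\theta(dY)$ with respect to this law is $\int\EE_\theta[\oU_{T,\theta}-\oU^N_{T,\theta}]\pi(d\theta)\le\Cc\sigma^\alpha T$. By the chain rule it dominates $\EE[\KL(\pi_T|\pi_T^N)]$.

(ii) Let $L=\lceil\Cc_3\log(1/\sigma)\rceil$ with $\Cc_3$ large, and $n=\lfloor T/L\rfloor$. Since $\delta\le1$, we may assume $n\ge1$. Let $Y^{(k)}=(Y_{kL-1+t}-Y_{kL-1})_{t\in[0,1]}$. We claim that for every $\theta$, $k\ge1$ and measurable set $E$,
\begin{equation}
\tP_\theta\big(Y^{(k)}\in E,\ \tau_\theta>kL\,\big|\,\FF_{(k-1)L}\big)\le\nu_\theta(E)+\omega,\qquad\omega:=\Cc(\sigma^\alpha L)^{1/2}.\label{eq:block}
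\end{equation}
To prove this, drop $\theta$, put $s=(k-1)L$, and condition on $\FF_s$. We may assume that $\tau>s$. Let $\PP'$ be the law obtained by running \eqref{eq:sig}--\eqref{eq:obs} from time $s$ with $X_s\sim g_s$. The second moment of $g_s$ is at most $\Cc\sigma^{-6/5}$, so \eqref{eq:harris} gives $\PP'(Y^{(k)}\in E)\le\nu(E)+\sigma$ if $\Cc_3$ is large. For the path between times $s$ and $(s+L)\wedge\tau$, the relative entropy of $\tP(\cdot\,|\FF_s)$ with respect to $\PP'$ is
$$
\frac12\tE\Big[\int_s^{(s+L)\wedge\tau}|Q^{-1/2}r_t|^2dt\,\Big|\,\FF_s\Big]\le\Cc\int_s^{s+L}(\sigma+j_t)^\alpha\,\tE\big[(1+H_t)^2|\FF_s\big]dt\le\Cc\sigma^\alpha L.
$$
Here we used Lemma \ref{lem:res}, the chi-squared law of $H_t$, and \eqref{eq:j}. The event in \eqref{eq:block} is determined by this part of the path, so Pinsker's inequality proves the claim.

Now fix $\theta$ with $\delta_\theta:=\delta(\theta,\theta^*)\ge4\omega$, and choose $E$ with $\nu_{\theta^*}(E)-\nu_\theta(E)=\delta_\theta$. Let $B$ be the event that $Y^{(k)}\in E$ for at least $n(\nu_\theta(E)+\delta_\theta/2)$ of the indices $k\le n$. Apply \eqref{eq:block} to $(\theta,E)$ and to $(\theta^*,E^c)$. The Azuma--Hoeffding inequality gives
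$$\tP_\theta(B,\ \tau_\theta>T)\le e^{-n\delta_\theta^2/8},\qquad\tP_{\theta^*}(B^c,\ \tau_{\theta^*}>T)\le e^{-n\delta_\theta^2/8}.$$
On $\{\hat\theta=\theta,\ \tau_{\theta^*}>T\}$ we have $\tau_\theta>T$ and $\oZ^N_{T,\theta}\ge\oZ^N_{T,\theta^*}$. These are the densities of $\tP_\theta$ and $\tP_{\theta^*}$ on $\FF_T$. Splitting the event according to $B$, we get
$$\tP_{\theta^*}\big(\hat\theta=\theta,\ \tau_{\theta^*}>T\big)\le2e^{-n\delta_\theta^2/8}.$$
Thus $\Xi=\frac n8\delta_{\hat\theta}^2\,\mathbf{1}\{\delta_{\hat\theta}\ge4\omega,\ \tau_{\theta^*}>T\}$ satisfies $\tE_{\theta^*}[e^\Xi]\le1+2M$. By Jensen's inequality, $\EE_{\theta^*}[\Xi]\le\EE_{\theta^*}[\log\Lambda_T]+\log(1+2M)$. Theorem \ref{theo:main} now gives
$$
\EE_{\theta^*}\big[\delta_{\hat\theta}^2\big]\le16\omega^2+\exp(-\cc\sigma^{-1/5})+\frac8n\big(\Cc\sigma^\alpha T+\log(1+2M)\big),
$$
and the result follows from $n\ge T/(2L)$.
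\end{proof}

\subsection{Proofs of Propositions \ref{prop:other} and \ref{prop:cos}}

\begin{proof}[Proof of Proposition \ref{prop:other}]
For both variants, $P_t-\int_0^t(1-2P_s-P_s^2/\sigma^2)ds$ is a local martingale. Since $P\ge0$, localization gives $\EE\int_0^TP_t^2dt\le2\sigma^2T$, and so $\EE\int_0^TP_tdt\le\sqrt2\sigma T$. Let $\overline W$ and $\overline V$ be the averages of the $W^i$ and of the $V^i$. Then
$$dm=-(1+P/\sigma^2)m\,dt+\sigma^{-2}P\,dY-\iota\,\sigma^{-1}P\,d\overline V+d\overline W,$$
with $\iota=1$ for \textbf{(F1)} and $\iota=0$ for \textbf{(F2)}. The drift of $m^2$ is at most $\sigma^{-2}(PX^2+2P^2)+1$, so $\EE\int_0^Tm_t^2dt<\infty$. Writing $dY$ as $\mathcal{M}dt$ plus the innovation in \eqref{eq:nc}, we obtain
$$\EE\big[\oU_T-\oU_T^N\big]=\frac1{2\sigma^2}\int_0^T\EE\big[(m_t-\mathcal{M}_t)^2\big]dt.$$
The process $P$ is a functional of the centered noises $W^i-\overline W$ and $V^i-\overline V$. Hence $\overline W$ is independent of $(P,Y,\overline V)$. Taking the variance with respect to $\overline W$ alone gives, for $t\ge\sigma$,
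$$
\EE\big[(m_t-\mathcal{M}_t)^2\big]\ge\frac1N\,\EE\int_0^te^{-2\int_s^t(1+P_u/\sigma^2)du}ds\ge\frac\sigma N\,\EE\exp\Big(-1-\frac2{\sigma^2}\int_{t-\sigma}^tP_udu\Big).
$$
The average of $\EE\int_{t-\sigma}^tP_udu$ over $t\in[\sigma,T]$ is at most $2\sqrt2\sigma^2$. Jensen's inequality, with $T-\sigma\ge T/2$ and $1+4\sqrt2<7$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cos}]
First omit the safeguard. As $f$ is Lipschitz, $\partial_tv\le\Cc v+2-p^2/\sigma^2$. So $v$ and $\sigma^{-2}\int_0^Tp_t^2dt$ are bounded on $[0,T]$, uniformly in $\sigma$. Also $|A|\le\Cc\sqrt{vw}$, so $w$ stays finite as in Lemma \ref{lem:cov}, and the ensemble exists on $[0,T]$. By uniqueness it keeps its symmetry. Thus $m_t(2)=0$, and the $a_t^i$ solve a closed deterministic equation. Consequently
$$dm_t(1)=\big(-m_t(1)+\beta_t\big)dt+\sigma^{-2}p_t\big(dY_t-m_t(1)dt\big),$$
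where $p_t$ and $\beta_t\in[-1,1]$ are deterministic. It follows that $\oZ_T^N$ is the density of a Gaussian law for $Y$. It\^o's formula for $(X_t(1)-m_t(1))^2$ and the Burkholder--Davis--Gundy inequality bound $\EE\sup_{t\le T}|m_t|^2$ uniformly in $\sigma$. So $\PP(\tau\le T)\to0$, and the safeguard does not affect convergence in probability.

Suppose that $\oZ_T^N/\oZ_T\to1$ in probability. This ratio is non-negative with mean one, so it converges in $\mathbb{L}_1$. The law of $Y_1$ is then at vanishing total variation distance from a Gaussian law, and its weak limit, the law of $\int_0^1X_t(1)dt$, must be Gaussian. But this variable is the sum of a Gaussian variable and the independent variable $\int_0^1(1-e^{s-1})\cos X_s(2)\,ds$. Dividing characteristic functions shows that the latter would be Gaussian, which is impossible because it is bounded and not constant.
\end{proof}

\end{document}
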